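\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\bx{\mathbf{x}} \def\bg{\mathbf{g}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\be{\mathbf{e}} \def\bb{\mathbf{b}}
\def\br{\mathbf{r}} \def\bd{\mathbf{d}} \def\bs{\mathbf{s}}
\def\bq{\mathbf{q}} \def\bP{\mathbf{P}} \def\bI{\mathbf{I}}
\def\bH{\mathbf{H}} \def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}}
\def\R{\mathbb{R}}  \def\D{\mathcal{D}}

\title{\LARGE \bf Transient Length of Interior Point Flows for\\ Dynamic Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction-correction interior point flow of Fazlyab, Paternain, Preciado and Ribeiro tracks the solution of a time varying strongly convex program for every positive definite gain matrix. We study the distance that it travels in the first unit of time when the initial point satisfies the constraints with a small margin $\delta$. Consider problems in a fixed dimension $n\geq3$, with uniformly bounded data and a uniform Slater point, whose constraints vary by additive shifts. For every fixed gain matrix $\bP\succeq\bI$, the worst-case distance is $\Theta(\delta^{-1/2})$. The lower bound holds with a stationary optimal point, and with static constraints unless $\bP$ is a multiple of the identity. It gives quadratic programs with $O(n)$ linear constraints and $\log(1/\delta)=O(n)$ on which the flow travels a distance $\Omega(2^n)$ inside a cube of side two. We also determine which power gains remove the effect. If the gain is multiplied by $(1+\|\bg\|)^a$, where $\bg$ is the gradient of the barrier function and $a\geq0$, the worst-case distance is $O(\log(1/\delta))$ if and only if $\bP$ is a multiple of the identity and $a\geq1$. This criterion also holds when the constraints vary in any way with bounded derivatives.
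\end{abstract}

\section{Introduction}

In a time varying convex program, the goal is to produce a trajectory that approaches the moving optimal point. Fazlyab, Paternain, Preciado and Ribeiro \cite{F15} do so with a differential equation built on a logarithmic barrier. A prediction term cancels the drift of the gradient of the barrier function, and a Newton term with a positive definite gain matrix $\bP$ drives that gradient to zero. Their bound on the transient depends on $\bP$ only through its smallest eigenvalue. An initial point that satisfies the constraints with margin $\delta$ delays convergence by only $O(\log(1/\delta))$ units of time. Small margins arise in warm starts \cite{YW}, and the initialization in \cite{F15} turns every infeasible point into a point with a margin chosen by the user.

When the variable is the position of an agent, the distance traveled matters as much as the time taken. It is natural to ask whether this distance is also logarithmic in $1/\delta$, at least for a well chosen gain. The journal version \cite{F18} and the survey \cite{S20} use a scalar gain and establish convergence. Sensitivity bounds \cite{SHD} control the motion of the optimal point, and the lower bounds in \cite{MBD,VB} concern the error of first order methods. To our knowledge, the length of the transient has not been determined.

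The closest earlier examples come from static optimization. Megiddo and Shub \cite{MS} showed that affine scaling trajectories started near the boundary can pass near every vertex of a Klee--Minty cube. Central paths can have exponentially many turns if one allows exponentially many constraints \cite{DNT} or doubly exponential coefficients \cite{ABGJ,AGV}. Without strong convexity, Newton flows can fail to converge \cite{BP}. These examples do not answer our question, because in the strongly convex static case the flow with a scalar gain does have logarithmic length.

This paper shows that the logarithmic bound fails as soon as the gain is not scalar or a constraint moves. We consider the flow of \cite{F15} with its gain multiplied by a power $a\geq0$ of the size of the gradient (Section II). For problems with bounded data and a uniform Slater point in dimension at least three, we prove the following (Section III). (i) Every nonscalar gain has transients of length $\Omega(\delta^{-1/2})$ on static problems. (ii) For $a<1$, every gain has transients of length $\Omega(\delta^{-(1-a)/2})$ when a single linear constraint is translated at bounded speed. (iii) For $a\leq1$ and constraints that vary by additive shifts, the larger applicable bound is tight. (iv) A scalar gain with $a\geq1$ gives logarithmic length under general time variation. Thus no choice of the gain matrix in \cite{F15} improves on $\delta^{-1/2}$, and a correction that is quadratic in the gradient is the threshold for logarithmic length (Theorem \ref{thm:main}). We then give quadratic programs with exponentially long transients and show that (i) fails in the plane (Section IV). The lower bounds concern this family of flows, not all algorithms, and the hard problem depends on $\delta$ and on the gain.

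Several ingredients are borrowed. Our polytope is a deformed cube with a large shadow, as in Goldfarb's example for the simplex method \cite{G}, and we analyze it with the sawtooth expansion of the square used by Yarotsky \cite{Y}. The upper bounds use the classical estimate for the gradient of a logarithmic barrier in its local norm \cite{NN}. Square root laws are familiar from the approximation of parametric solution paths \cite{MY}, and superlinear feedback is standard in fixed-time stabilization \cite{P}.

\textit{Notation and Preliminaries.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the $1$-norm. The unit vector along a coordinate $w$ is $\be_w$. The gradient, the Hessian and the time derivative of the gradient are $\nabla f$, $\nabla^2f$ and $\nabla_{\bx t}f$. The smallest and largest eigenvalues of $\bP$ are $\sigma$ and $\bar\sigma$, and its \emph{anisotropy} is $\eta=1-\sigma/\bar\sigma$. We call $\bP$ \emph{scalar} if $\eta=0$.

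\section{Problem statement}

We consider the problem
\begin{equation}\label{eq:problem}
\bx^\star(t):=\arg\min_{\bx\in\R^n}\{f_0(\bx,t): f_i(\bx,t)\leq0,\ 1\leq i\leq p\}.
\end{equation}
Let $\D(t)$ be the set where all the constraints hold strictly. On this set define the barrier function
\begin{equation}
\Phi(\bx,t)=f_0(\bx,t)-\frac1{c(t)}\sum_{i=1}^p\log(-f_i(\bx,t)).
\end{equation}
The flows that we study are
\begin{equation}\label{eq:flow}
\dot\bx=-(\nabla^2\Phi)^{-1}\big[(1+\|\nabla\Phi\|)^a\,\bP\nabla\Phi+\nabla_{\bx t}\Phi\big],
\end{equation}
where $a\geq0$ and $\bP$ is symmetric. We call $(\bP,a,c)$ the \emph{design}. The method of \cite{F15} is the case $a=0$. Its slack $s(t)$ is zero for strictly feasible initial points, and can otherwise be absorbed by replacing $f_i$ with $f_i-s(t)$. The \emph{margin} of an initial point $\bx_0\in\D(0)$ is $\min_{i\geq1}(-f_i(\bx_0,0))$. The quantity of interest is the length
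\begin{equation}
\ell=\int_0^1\|\dot\bx(t)\|\,dt .
\end{equation}
The first assumption is in force throughout.

\begin{assumption}\label{as:1}
The functions $f_0,\dots,f_p$ are twice continuously differentiable in $(\bx,t)$ and convex in $\bx$. The objective is uniformly strongly convex, and $\D(t)\neq\emptyset$ for all $t\geq0$. The function $c$ is continuously differentiable, $c(t)\geq c(0)=1$, and $\bP\succeq\bI$.
\end{assumption}

For $a=0$ and nondecreasing $c$, the conditions $c(0)=1$ and $\bP\succeq\bI$ only fix the units of the objective and of time. A bound on $\ell$ also needs a bound on the data.

\begin{assumption}\label{as:2}
There is $L\geq1$ such that $p\leq L$, $\bP\preceq L\bI$, and the following hold for $t\in[0,1]$. First, $c(t)\leq L$ and $|\dot c(t)|\leq L$. Second, on $\D(t)$ we have $\nabla^2f_0\succeq\bI/L$ and, for $0\leq i\leq p$,
\[
\|\bx\|,\ \|\nabla f_i\|,\ \|\nabla_{\bx t}f_i\|,\ |\partial_tf_i|,\ |\partial_{tt}f_i|\ \leq L .
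\]
Third, some $\bx^\dagger$ satisfies $f_i(\bx^\dagger,t)\leq-1/L$ for $1\leq i\leq p$.
\end{assumption}

The letter $C$ denotes constants that are bounded by a universal polynomial in $L$. We say that the constraints are \emph{shifted} if $f_i(\bx,t)=f_i(\bx,0)+b_i(t)$ for $i\geq1$, and \emph{static} if in addition every $b_i$ is zero. Static constraints relaxed by the slack of \cite{F15} are shifted.

\section{Length of the Transient}

We first describe the flow through its residual and construct the hard feasible set. We then treat static constraints, add one moving constraint, and finish with the upper bounds.

\subsection{The Residual and a Rippled Constraint}

Along a solution of \eqref{eq:flow}, define the \emph{residual} $\bg(t)=\nabla\Phi(\bx(t),t)$. Write $\bg_0=\bg(0)$ and
\[
\gamma(t)=(1+\|\bg(t)\|)^a,\qquad \zeta(t)=\int_0^t\gamma(t')\,dt'\geq t .
\]
The next lemma extends the basic identity of \cite{F15} to \eqref{eq:flow}.

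\begin{lemma}\label{lem:residual}
For each $\bx_0\in\D(0)$, the flow \eqref{eq:flow} has a unique solution $\bx(t)\in\D(t)$ on $[0,\infty)$, and
\begin{equation}\label{eq:residual}
\dot\bg=-\gamma\bP\bg,\qquad \bg(t)=e^{-\zeta(t)\bP}\bg_0 .
\end{equation}
If $\bx'$ is feasible at time $t$ and $\bx=\bx(t)$, then
\begin{equation}\label{eq:nearopt}
\bg(t)^T(\bx'-\bx)\leq\nabla f_0(\bx,t)^T(\bx'-\bx)+p .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:residual}.
\end{proof}

Near the boundary the residual is large, and \eqref{eq:nearopt} says that $\bx(t)$ almost maximizes the linear function $\bg(t)^T\bx$ over the feasible set. We therefore look for a set on which this maximizer oscillates. It will be bounded by a parabolic valley whose bottom carries a shallow, winding groove.

\begin{lemma}\label{lem:ripple}
Let $n\geq3$ and let $N\geq16$ be real. There are a polytope $U\subset[-1,1]^{n-1}$, two coordinates $w,z$ of $\bu\in\R^{n-1}$, a smooth convex function $h:\R^{n-1}\to\R$, and numbers $1=\tau_0>\dots>\tau_J\geq3/4$ with $J\geq N/26$, such that:
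\begin{itemize}
\item[(i)] $U$ is defined by at most $2n-2$ inequalities $\bs_i^T\bu-1\leq0$, with $\|\bs_i\|\leq3$ and $\|\sum_i\bs_i\|_1\leq2n$.
\item[(ii)] $h(0)\leq3/8$ and $\|\nabla h(0)\|_1\leq1$. On $U$ we have $\|\nabla h\|\leq3$ and $\|\nabla^2h\|\leq5$.
\item[(iii)] For each $j$, some $\hat\bu_j\in U$ has $w=\tau_j$ and $h(\hat\bu_j)=\tau_j^2$.
\item[(iv)] Let $X_j(\bu):=h(\bu)-2\tau_jw+\tau_j^2$. If $\bu\in U$ and $X_j(\bu)\leq1/(32N^2)$, then $(-1)^jz\geq1/2$.
\end{itemize}
If $N=2^k$ with an integer $k\leq n-2$, then $h$ can be taken affine.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:ripple}.
\end{proof}

\subsection{Static Constraints and Matrix Gains}

Write $\bx=(\bu,y)\in\R^{n-1}\times\R$. For $0<\theta\leq1/8$, consider the objective $f_0=\|\bx\|^2/2$ and the constraints
\begin{equation}\label{eq:static}
\begin{gathered}
\bs_i^T\bu-1\leq0,\qquad y-1\leq0,\qquad -y-1\leq0,\\
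\theta\big(h(\bu)-\tfrac12\big)-y-1\leq0 .
\end{gathered}
\end{equation}
The feasible set lies in $[-1,1]^n$, and the optimal point is the origin. The initial point is
\begin{equation}\label{eq:start}
\bx_0=(0,-1+\delta),\qquad 0<\delta<1,
\end{equation}
and its margin is $\delta$. A \emph{rotated copy} of this problem is its image, together with that of $\bx_0$, under an orthogonal map.

A nonscalar gain turns the residual while it is still large, which drags the trajectory along the groove.

\begin{lemma}\label{lem:static}
Let $n\geq3$, $N\geq16$ and $a\geq0$. Suppose that
\begin{equation}\label{eq:cond1}
10^5\,nN^2\delta\leq\eta ,
\end{equation}
and let $\theta=\eta/8$. Then $\ell\geq N/26$ on some rotated copy of \eqref{eq:static}--\eqref{eq:start}.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

\subsection{One Moving Constraint and Arbitrary Gains}

A scalar gain keeps the direction of the residual fixed, but a moving constraint can produce the same motion. We add to \eqref{eq:static} the linear constraint
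\begin{equation}\label{eq:ramp}
\xi(t)-\theta(1+2w)-y-1\leq0,\qquad \xi(t)=\frac{t}{2+2t}.
\end{equation}
Every constraint function is at most $-1/2$ at the origin at all times. Hence $\bx^\star(t)\equiv0$, the optimal multipliers vanish, and the assumptions of \cite{F15} hold. The problem, with or without \eqref{eq:ramp}, also meets the requirements of Assumption \ref{as:2} on the data whenever $L\geq2n+2$. An agent that moves straight from $\bx_0$ to the origin at unit speed stays feasible and travels less than one unit.

\begin{lemma}\label{lem:moving}
Let $n\geq3$, $N\geq16$ and $0\leq a<1$, and let $\bP\succeq\bI$ be arbitrary. Suppose that
\begin{equation}\label{eq:cond2}
10^5\,\sigma nN^2\delta^{1-a}\leq1 ,
\end{equation}
and let $\theta=\delta^a/(56\sigma)$. Then $\ell\geq N/26$ on some rotated copy of \eqref{eq:static}, \eqref{eq:start}, \eqref{eq:ramp}. No rotation is needed if $\bP$ is scalar.
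\end{lemma}
\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

In both lemmas the hard problem does not depend on $c$, so no schedule with $c(t)\geq c(0)=1$ avoids the bound.

\subsection{Upper Bounds}

The next lemma shows that, for shifted constraints, these two mechanisms account for all the polynomial growth of $\ell$.

\begin{lemma}\label{lem:upper}
Let Assumption \ref{as:2} hold, let the constraints be shifted, and let $\bx_0$ have margin at least $\delta\in(0,1]$. If $0\leq a<1$, then
\begin{equation}\label{eq:upper1}
\ell\leq C\Big(\sqrt{\eta/\delta}+\frac{\delta^{-(1-a)/2}}{1-a}\Big).
\end{equation}
If $a=1$, or if $0\leq a\leq1$ and the constraints are static, then
\begin{equation}\label{eq:upper2}
\ell\leq C\big(\sqrt{\eta/\delta}+\log(2/\delta)\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:upper}.
\end{proof}

For the designs that escape both lower bounds, the restriction to shifted constraints is not needed.

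\begin{lemma}\label{lem:quadratic}
Let Assumption \ref{as:2} hold and let $\bx_0$ have margin at least $\delta\in(0,1]$. If $\bP$ is scalar and $a\geq1$, then $\ell\leq C\log(2/\delta)$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:upper}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $n\geq3$, $L\geq2n+2$, and a design $(\bP,a,c)$ allowed by Assumptions \ref{as:1} and \ref{as:2}. Let $\ell_{\rm all}(\delta)$ be the supremum of $\ell$ over the problems in $\R^n$ that satisfy these assumptions and the initial points of margin at least $\delta$. Define $\ell_{\rm shift}$ and $\ell_{\rm stat}$ in the same way for shifted and static constraints. As $\delta\to0$, the following hold.
\begin{itemize}
\item[(i)] If $\bP$ is scalar and $a\geq1$, then $\ell_{\rm all}=O(\log(1/\delta))$. For every other design, $\ell_{\rm shift}$ and $\ell_{\rm all}$ grow at least as a positive power of $1/\delta$.
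\item[(ii)] If $\bP$ is not scalar and $a\leq1$, then $\ell_{\rm stat}$ and $\ell_{\rm shift}$ are both $\Theta(\delta^{-1/2})$.
\item[(iii)] If $\bP$ is scalar and $a<1$, then $\ell_{\rm stat}=O(\log(1/\delta))$ and $\ell_{\rm shift}=\Theta(\delta^{-(1-a)/2})$.
\end{itemize}
In particular, for $a=0$ we have $\ell_{\rm shift}=\Theta(\delta^{-1/2})$ whatever the gain matrix.
\end{theorem}
\begin{proof}
Choose $N$ to give equality in \eqref{eq:cond1} when $\eta>0$, or in \eqref{eq:cond2} when $a<1$. Then $N\geq16$ for small $\delta$. Since $\ell_{\rm stat}\leq\ell_{\rm shift}\leq\ell_{\rm all}$, Lemmas \ref{lem:static} and \ref{lem:moving} give all the lower bounds. Lemmas \ref{lem:upper} and \ref{lem:quadratic} give the upper bounds.
\end{proof}

Three remarks complete the picture.

\begin{remark}
The quadratic correction preserves the convergence guarantee of \cite{F15}. That guarantee uses the dynamics only through $\|\bg(t)\|\leq e^{-\sigma t}\|\bg_0\|$, which follows from \eqref{eq:residual} for every $a\geq0$. Lemma \ref{lem:quadratic} bounds the length of the transient and makes no claim about its peak speed.
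\end{remark}

\begin{remark}
The long transients cannot be removed by a faithful discretization. In Lemmas \ref{lem:static} and \ref{lem:moving}, the coordinate $z$ passes between $z\leq-1/2$ and $z\geq1/2$ at least $N/26$ times. On any continuous curve at distance less than $1/2$ from $\bx(t)$ at each time, $z$ changes sign as often. If the curve is piecewise polynomial of degree $d\geq1$, it therefore has at least $N/(26d)$ pieces. This covers Euler polygons with variable step size.
\end{remark}

\begin{remark}
Finite-time Newton-type dynamics often use a componentwise correction, such as $\dot g_i=-\mathrm{sign}(g_i)|g_i|^\alpha$ with $0<\alpha\neq1$; see \cite{LCL}. Under this law, a residual that starts at a positive multiple of $(2,1,0,\dots,0)$ stays in a plane. Its orbit is a scaled copy of one curve whose initial tangent is not radial. Hence, for some $\eta_\alpha\in(0,1)$, the tangent of its angle to $\bg_0$ increases from $0$ to $\eta_\alpha/3$ while its component along $\bg_0$ stays above $\|\bg_0\|/e$. Apart from the time taken, the proof of Lemma \ref{lem:static} uses nothing else about the gain. The lemma thus holds for this correction with $\eta_\alpha$ in place of $\eta$ and the length measured on $[0,\infty)$.
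\end{remark}

\section{Examples}

We examine two classes of problems. Quadratic programs show that the lower bounds do not need nonlinear constraints, and planar problems show that Lemma \ref{lem:static} needs three dimensions.

\subsection{Quadratic programs}

Take $N=2^{n-2}$ and an affine $h$ in Lemmas \ref{lem:static} and \ref{lem:moving}. We obtain the following.

\begin{corollary}\label{cor:qp}
Let $n\geq6$, $a=0$ and $\bP\succeq\bI$. There is a problem with objective $\|\bx\|^2/2$, at most $2n+2$ linear constraints, a feasible set inside a cube of side two, and $\bx^\star(t)\equiv0$, on which $\ell\geq2^n/104$ from an initial point of margin
\[
\delta=10^{-5}\,4^{2-n}/(\sigma n).
\]
Only one constraint moves. If $\bP$ is not scalar, the same bound holds on a static problem with $\delta=10^{-5}\,4^{2-n}\eta/n$.
\end{corollary}

For instance, fix the schedule $c$ and compare the gain $\bI$ with $\bP=\mathrm{diag}(1+2^{-n},1,\dots,1)$. The static problem for $\bP$ has $\log(1/\delta)=O(n)$. On it, the gain $\bP$ gives a length of at least $2^n/104$. By \eqref{eq:upper2}, the gain $\bI$ gives a length polynomial in $n$ from the same initial point. The bounds of \cite{F15} are identical for these two gains.

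\subsection{Planar problems}

The groove uses one coordinate for height, one for progress along the valley and one for the oscillation. With only two coordinates, a matrix gain is harmless on static constraints.

\begin{lemma}\label{lem:plane}
Let $n=2$ and $0\leq a\leq1$, let Assumption \ref{as:2} hold, and let the constraints be static. If $\bx_0$ has margin at least $\delta\in(0,1]$, then $\ell\leq C\log(2/\delta)$, whether or not $\bP$ is scalar.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:plane}.
\end{proof}

\section{Conclusions}

The logarithmic settling time of the interior point flow of \cite{F15} does not extend to a logarithmic bound on the distance traveled. For bounded problems with a uniform Slater point and shifted constraints in dimension at least three, every fixed linear gain $\bP\succeq\bI$ has worst-case transient length $\Theta(\delta^{-1/2})$. Among the power gains \eqref{eq:flow}, logarithmic length is attained exactly by the scalar gains whose correction is at least quadratic. This criterion holds under general time variation with bounded derivatives. For constraints that are not shifted, we have not determined the exact growth exponent of the designs that fail it.

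\appendix

\subsection{Proof of Lemma \ref{lem:residual}}\label{ap:residual}

For each $\bg\in\R^n$, the function $\Phi(\bx,t)-\bg^T\bx$ is strongly convex on $\D(t)$ and tends to $+\infty$ at its boundary. Hence $\nabla\Phi(\cdot,t)$ is a bijection from $\D(t)$ onto $\R^n$. By the implicit function theorem, its inverse is continuously differentiable in $(\bg,t)$. By the chain rule, \eqref{eq:flow} is equivalent to $\dot\bg=-(1+\|\bg\|)^a\bP\bg$. This equation is locally Lipschitz and does not increase $\|\bg\|$, so it has a unique global solution. That solution satisfies \eqref{eq:residual}.

If $\bx'$ is feasible, convexity gives $\nabla f_i(\bx,t)^T(\bx'-\bx)\leq-f_i(\bx,t)$. Dividing by $-c(t)f_i(\bx,t)$, summing over $i$ and using $c\geq1$ gives \eqref{eq:nearopt}.

\subsection{Proof of Lemma \ref{lem:ripple}}\label{ap:ripple}

Let $\psi(v)=\sqrt{1+v^2}-1$. In both constructions below there is an $N$-Lipschitz function $\omega$ with $\omega(\tau_j)=(-1)^j$ and
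\begin{equation}\label{eq:groove}
h(\bu)\geq w^2+N^{-2}\psi(z-\omega(w)),\qquad \bu\in U.
\end{equation}
This implies (iv). Indeed, $X_j(\bu)\geq(w-\tau_j)^2+N^{-2}\psi(z-\omega(w))$. If $X_j(\bu)\leq1/(32N^2)$, then $N|w-\tau_j|\leq1/\sqrt{32}$ and $|z-\omega(w)|\leq\sqrt{65}/32$. These two bounds sum to less than $1/2$, so $|z-(-1)^j|<1/2$.

\emph{Smooth construction.} Let $U=[-1,1]^{n-1}$, with the vectors $\bs_i$ equal to the coordinate vectors and their negatives. Then (i) holds. Let $\omega(w)=\cos(N(1-w))$, and define $h$ on $\R^{n-1}$ as the right side of \eqref{eq:groove}. With $v=z-\omega(w)$,
\[
\nabla^2h=\big(2+\psi'(v)\omega(w)\big)\be_w\be_w^T+N^{-2}\psi''(v)\nabla v\nabla v^T .
\]
We have $|\psi'|\leq1$, $0<\psi''\leq1$ and $\|\nabla v\|_1\leq N+1$. Hence $h$ is convex and (ii) holds. Let $\tau_j=1-\pi j/N$ and $J=\lfloor N/(4\pi)\rfloor\geq N/26$. For (iii), take $w=\tau_j$, $z=(-1)^j$, and all other coordinates zero.

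\emph{Affine construction.} Let $N=2^k$ with $4\leq k\leq n-2$. Call the first $k+1$ coordinates $u_0,\dots,u_k$, with $w=u_0$ and $z=u_k$. Define $U$ by
\[
\pm2u_{j-1}-u_j-1\leq0\quad(1\leq j\leq k),\qquad u_k-1\leq0,
\]
and by the bounds $\pm u_j-1\leq0$ on the remaining coordinates. Downward induction on $j$ gives $U\subset[-1,1]^{n-1}$. There are $2n-3$ inequalities, and the sum of their normals has $1$-norm $2k-1$, so (i) holds. Set
\[
h(\bu)=4^{-k}+\sum_{j=1}^k4^{-j}(2u_j+1).
\]
Then $h(0)=\frac13+\frac23 4^{-k}$ and $\|\nabla h\|_1\leq2/3$, which gives (ii).

Let $T(w)=2|w|-1$ on $[-1,1]$, write $T_j$ for its $j$th iterate, and put $\omega=T_k$. This function is $N$-Lipschitz and equals $(-1)^j$ at $\tau_j=1-2j/N$. Take $J=N/8$. Iterating the identity $4w^2=T(w)^2+2T(w)+1$ gives
\[
w^2=4^{-k}\omega(w)^2+\sum_{j=1}^k4^{-j}(2T_j(w)+1).
\]
With $\Delta_j=u_j-T_j(w)$ and $S_j=\sum_{i=1}^j4^{-i}\Delta_i$, it follows that
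\begin{equation}\label{eq:saw}
h(\bu)=w^2+4^{-k}(1-\omega(w)^2)+2S_k .
\end{equation}
The point with $u_i=T_i(\tau_j)$ for $0\leq i\leq k$ and all other coordinates zero proves (iii).

We claim that $S_j\geq4^{-j}|\Delta_j|$ on $U$. Both sides vanish for $j=0$. If the claim holds for $j-1$, then $S_j\geq4^{-j}(4|\Delta_{j-1}|+\Delta_j)$, which proves it when $\Delta_j\geq0$. If $\Delta_j<0$, the constraint $u_j\geq T(u_{j-1})$ gives $|\Delta_j|\leq2|\Delta_{j-1}|$, and the claim follows again. Now \eqref{eq:saw} gives $h(\bu)\geq w^2+2N^{-2}|z-\omega(w)|$. Since $\psi(v)\leq|v|$, this implies \eqref{eq:groove}.

\subsection{Proofs of Lemmas \ref{lem:static} and \ref{lem:moving}}\label{ap:lower}

\emph{Common estimates.} Rotating the problem is equivalent to conjugating $\bP$ by an orthogonal matrix. We may therefore keep the coordinates $(\bu,y)$ and choose the eigenvectors of $\bP$. In both lemmas, the hypothesis and the choice of $\theta$ give
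\begin{equation}\label{eq:theta}
1344\,nN^2\delta\leq\theta\leq1/8 .
\end{equation}

Write $\bg_0=-G\be_y+\bb$, where $\bb$ has no $y$ component. At $\bx_0$, the last constraint in \eqref{eq:static} has value $-m_1$, where $m_1=\delta+\theta(\frac12-h(0))\geq\delta+\theta/8$. Constraint \eqref{eq:ramp} has value $-m_2$, where $m_2=\delta+\theta$. Since $c(0)=1$,
\begin{align*}
G&=1-\delta-\frac1{2-\delta}+\frac1\delta+\frac1{m_1}+\Big[\frac1{m_2}\Big],\\
\bb&=\sum_i\bs_i+\frac{\theta\nabla h(0)}{m_1}-\Big[\frac{2\theta\be_w}{m_2}\Big],
\end{align*}
where the bracketed terms appear only with \eqref{eq:ramp}. Thus $1/\delta\leq G\leq1+3/\delta$ and $\|\bb\|_1\leq2n+10$. Using $n\geq3$ and \eqref{eq:theta},
\begin{equation}\label{eq:g0}
G\geq1/\delta,\qquad \|\bb\|_1\leq6n,\qquad 1+\|\bg_0\|\leq4/\delta .
\end{equation}
For feasible $\bx'$ we have $\bx^T(\bx'-\bx)\leq\|\bx'\|^2/4\leq n/4$. Also $p\leq2n+2$. Hence \eqref{eq:nearopt} and \eqref{eq:g0} give
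\begin{equation}\label{eq:key}
\bg(t)^T(\bx'-\bx(t))\leq3n,\qquad |\bb^T(\bx'-\bx(t))|\leq12n .
\end{equation}

We use the comparison points $\bx_j'=(\hat\bu_j,y_j)$ with $y_j=-1+\theta(\tau_j^2-\frac12)$. They satisfy \eqref{eq:static}, because $9/16\leq\tau_j^2\leq1$. Every $(\bu,y)$ that satisfies \eqref{eq:static} has
\begin{equation}\label{eq:floor}
y-y_j\geq\theta\big(h(\bu)-\tau_j^2\big).
\end{equation}
In each lemma we will find times $1\geq t_0>\dots>t_J\geq0$ with
\begin{equation}\label{eq:goal}
\theta G\,X_j(\bu(t_j))\leq42n .
\end{equation}
By \eqref{eq:theta} and \eqref{eq:g0}, this gives $X_j(\bu(t_j))\leq1/(32N^2)$. Lemma \ref{lem:ripple}(iv) then gives $(-1)^jz(t_j)\geq1/2$, so $\ell\geq J\geq N/26$.

\emph{Lemma \ref{lem:static}.} Let $\bv=\bg_0/\|\bg_0\|$. Let $\bv'$ be the unit vector in the span of $\bg_0$ and $\be_w$ that is orthogonal to $\bv$ and has $\be_w^T\bv'>0$. Choose $\bv+\bv'$ and $\bv-\bv'$ as eigenvectors of $\bP$ for $\sigma$ and $\bar\sigma$, respectively. By \eqref{eq:residual},
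\[
\bg(t)=\|\bg_0\|\frac{e^{-\sigma\zeta}+e^{-\bar\sigma\zeta}}2\Big(\bv+\tanh\frac{\eta\bar\sigma\zeta}2\,\bv'\Big).
\]
As $\zeta$ increases from $0$ to $1/\bar\sigma$, we have $t\leq\zeta\leq1$, and the $\bv$ component stays above $\|\bg_0\|/e$. The ratio of the $\bv'$ component to the $\bv$ component increases from $0$ to $\tanh(\eta/2)\geq\eta/3$.

Let $\bq_j=\bg_0+2\theta G\tau_j\be_w$. Since $G\leq\|\bg_0\|$ and $2\theta=\eta/4$, the $\bv$ component of $\bq_j$ lies between $\frac34\|\bg_0\|$ and $\frac54\|\bg_0\|$. Its $\bv'$ component lies in $(0,\eta\|\bg_0\|/4]$. The ratio of the two is at most $\eta/3$ and is strictly increasing in $\tau_j$. Hence there are times $1\geq t_0>\dots>t_J$ with
\[
\bg(t_j)=\mu_j\bq_j,\qquad \mu_j\geq\frac4{5e}\geq\frac14 .
\]
Apply \eqref{eq:key} at $t_j$ with $\bx'=\bx_j'$, writing $\bx(t_j)=(\bu,y)$. This gives
\[
G(y-y_j)+2\theta G\tau_j(\tau_j-w)\leq12n+12n .
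\]
By \eqref{eq:floor}, the left side is at least $\theta GX_j(\bu)$. This proves \eqref{eq:goal}.

\emph{Lemma \ref{lem:moving}.} Choose $\bg_0$ as an eigenvector of $\bP$ for $\sigma$, so that $\bg(t)=e^{-\sigma\zeta(t)}\bg_0$. Define $t_j$ by
\[
\xi(t_j)=\theta\big(\tau_j^2+2\tau_j+\tfrac12\big)\leq\tfrac72\theta .
\]
The function $\xi$ is increasing, $\xi(t)\geq t/4$ on $[0,1]$, and $\theta\leq1/56$. So these times exist, decrease with $j$, and satisfy $t_j\leq14\theta\leq1$. By \eqref{eq:g0}, $\zeta(t_j)\leq4\delta^{-a}\cdot14\theta=1/\sigma$.

At time $t_j$, the point $\bx_j'$ satisfies \eqref{eq:ramp} with equality and is therefore feasible. Writing $\bx(t_j)=(\bu,y)$, we obtain from \eqref{eq:key} that
\[
G(y-y_j)\leq3en+12n\leq21n .
\]
Constraint \eqref{eq:ramp} at $\bx(t_j)$ reads $y-y_j\geq2\theta(\tau_j-w)$. Adding $\tau_j$ times this inequality to \eqref{eq:floor} gives $\theta X_j(\bu)\leq(1+\tau_j)(y-y_j)$. Since $\tau_j\leq1$, this proves \eqref{eq:goal}.

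\subsection{Proofs of Lemmas \ref{lem:upper} and \ref{lem:quadratic}}\label{ap:upper}

\emph{Common estimates.} All functions are evaluated along the trajectory, and sums run over $1\leq i\leq p$. Put $\nu_i=-1/f_i$, $W=1+\|\bg\|$, and
\begin{align*}
\br&=c\bg=c\nabla f_0+\textstyle\sum\nu_i\nabla f_i,\\
\bQ&=c\nabla^2f_0+\textstyle\sum\nu_i\nabla^2f_i\succeq\bI/L,\\
\bH&=c\nabla^2\Phi=\bQ+\textstyle\sum\nu_i^2\nabla f_i\nabla f_i^T,\\
\bd&=(\dot c/c)\textstyle\sum\nu_i\nabla f_i-c\nabla_{\bx t}f_0 .
\end{align*}
Then $\gamma=W^a$, and \eqref{eq:flow} reads
\begin{equation}\label{eq:expanded}
\bH\dot\bx=-\gamma\bP\br+\bd-\sum\nu_i\nabla_{\bx t}f_i-\sum\nu_i^2\,\partial_tf_i\nabla f_i .
\end{equation}
The bounds $\bH\succeq\bI/L$ and $\bH\succeq\sum\nu_i^2\nabla f_i\nabla f_i^T$ give, for any reals $\alpha_i$,
\begin{equation}\label{eq:local}
\|\bH^{-1}\|\leq L,\quad \Big\|\bH^{-1}\sum\alpha_i\nu_i\nabla f_i\Big\|^2\leq L\sum\alpha_i^2 .
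\end{equation}
Consequently,
\begin{equation}\label{eq:radial}
\|\bH^{-1}\bd\|\leq C,\qquad \|\bH^{-1}\br\|\leq C\min\{1,\|\bg\|\}.
\end{equation}
By convexity, $\nabla f_i^T(\bx-\bx^\dagger)\geq f_i+1/L$. Hence $\br^T(\bx-\bx^\dagger)\geq-2L^3-p+\sum\nu_i/L$, and therefore
\begin{equation}\label{eq:mult}
\sum\nu_i\leq CW .
\end{equation}
Finally, the margin condition and \eqref{eq:residual} give
\begin{equation}\label{eq:W}
W(0)\leq C/\delta,\qquad \gamma\|\bg\|\leq-\dot W\leq L\gamma\|\bg\| .
\end{equation}
Here $W$ is continuously differentiable, because $\bg$ vanishes either nowhere or identically.

\emph{Lemma \ref{lem:quadratic}.} For $\bP=\sigma\bI$, equations \eqref{eq:expanded}--\eqref{eq:mult} give
\[
\|\dot\bx\|\leq C\big(\gamma\|\bg\|/W+1+\|\bg\|\big).
\]
Since $a\geq1$, we have $\|\bg\|\leq\gamma\|\bg\|/W\leq-\dot W/W$. Integrating gives $\ell\leq C(1+\log W(0))\leq C\log(2/\delta)$.

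\emph{Lemma \ref{lem:upper}.} For shifted constraints, $\nabla_{\bx t}f_i=0$ and $\partial_tf_i=\dot b_i$ for $i\geq1$. Let $\chi=0$ if the constraints are static and $\chi=1$ otherwise. Let $\bR=\bP-\sigma\bI$, so that $\|\bR\|\leq\eta L$. Define
\[
\rho_i=\frac{\dot\nu_i}{\nu_i}=\nu_i(\nabla f_i^T\dot\bx+\dot b_i),\qquad E=\dot\bx^T\bQ\dot\bx+\sum\rho_i^2 .
\]
Then $\|\dot\bx\|^2\leq LE$. Equation \eqref{eq:expanded} becomes $\bQ\dot\bx+\sum\dot\nu_i\nabla f_i=-\gamma\bR\br+(\bd-\gamma\sigma\br)$. Its inner product with $\dot\bx$ is
\[
E=\sum\dot\nu_i\dot b_i-\gamma(\bR\br)^T\dot\bx+(\bd-\gamma\sigma\br)^T\dot\bx .
\]
The vector $\bd-\gamma\sigma\br$ is the sum of a vector of norm at most $C\gamma$ and the vector $(\dot c/c-\gamma\sigma)\sum\nu_i\nabla f_i$. Also $\nu_i\nabla f_i^T\dot\bx=\rho_i-\nu_i\dot b_i$. By \eqref{eq:mult}, the last term above is therefore at most $C\gamma\sqrt E+C\chi\gamma W$. Absorbing $\sqrt E$ by Young's inequality and dividing by $\gamma$, we get
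\begin{equation}\label{eq:energy}
\frac E\gamma\leq\frac2\gamma\sum\dot\nu_i\dot b_i-2(\bR\br)^T\dot\bx+C\gamma+C\chi W .
\end{equation}

Since $W$ is nonincreasing, $[0,1]$ is partitioned into the intervals $I_1=\{W\leq2\}$ and $I_k=\{2^{k-1}<W\leq2^k\}$, $k\geq2$. By \eqref{eq:W}, $I_k$ is empty unless $2^k\leq C/\delta$. On $I_1$ we have $\gamma\leq2$, because $a\leq1$. On $I_k$ with $k\geq2$ we have $\|\bg\|\geq W/2$, so $\gamma\leq-2\dot W/W$. Writing $M=2^k$ and using $W/\gamma=W^{1-a}\leq M^{1-a}$ on $I_k$, we obtain
\begin{equation}\label{eq:dyadic}
\int_{I_k}\gamma\,dt\leq2,\qquad \int_{I_k}W\,dt\leq2M^{1-a}.
\end{equation}

We integrate the first two terms of \eqref{eq:energy} by parts. By \eqref{eq:W}, $|\dot\gamma|\leq L\gamma^2$, so the derivative of $\dot b_i/\gamma$ is at most $C\chi$ in absolute value. With \eqref{eq:mult} and \eqref{eq:dyadic}, this gives
\[
\Big|\int_{I_k}\sum\dot\nu_i\frac{\dot b_i}\gamma\,dt\Big|\leq C\chi\Big(\sup_{I_k}\frac W\gamma+\int_{I_k}W\,dt\Big)\leq C\chi M^{1-a}.
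\]
On $I_k$ we also have $\|\bR\br\|\leq C\eta M$, $\|\bR\dot\br\|\leq C\eta M\gamma$ and $\|\bx\|\leq L$. Hence $|\int_{I_k}(\bR\br)^T\dot\bx\,dt|\leq C\eta M$. Altogether,
\[
\int_{I_k}\frac E\gamma\,dt\leq C(1+\eta M+\chi M^{1-a}).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:dyadic},
\[
\int_{I_k}\|\dot\bx\|\,dt\leq C\big(1+\sqrt{\eta M}+\chi M^{(1-a)/2}\big).
\]
Now sum over $M=2^k\leq C/\delta$. There are at most $C\log(2/\delta)$ terms, and the terms $\sqrt{\eta M}$ sum to at most $C\sqrt{\eta/\delta}$. This proves \eqref{eq:upper2}. For $a<1$, the terms $M^{(1-a)/2}\geq1$ form a geometric series with sum at most $C\delta^{-(1-a)/2}/(1-a)$, which proves \eqref{eq:upper1}.

\subsection{Proof of Lemma \ref{lem:plane}}\label{ap:plane}

We keep the notation of Appendix \ref{ap:upper}. For static constraints, \eqref{eq:expanded} reads $\bH\dot\bx=c\dot\bg+\bd$. If $\bg_0=0$, then $\|\dot\bx\|\leq C$ by \eqref{eq:radial}. Otherwise write $\bg=\|\bg\|\bv$, with $\bv=(\cos\vartheta,\sin\vartheta)$ and $\bv_\perp=(-\sin\vartheta,\cos\vartheta)$. Then
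\[
c\dot\bg=\Big(\frac d{dt}\log\|\bg\|\Big)\br+\dot\vartheta\,\|\br\|\bv_\perp ,
\]
and both $|\frac d{dt}\log\|\bg\||$ and $|\dot\vartheta|$ are at most $L\gamma$. By symmetry of $\bH$, we have $\|\br\|\bv^T\bH^{-1}\bv_\perp=\bv_\perp^T\bH^{-1}\br$, which is bounded by \eqref{eq:radial}. It follows that
\[
\|\dot\bx-\kappa\dot\vartheta\,\bv_\perp\|\leq C\gamma,\qquad \kappa:=\|\br\|\bv_\perp^T\bH^{-1}\bv_\perp>0 .
\]
In an eigenbasis of $\bP$, the components $g_1,g_2$ keep their signs, and $g_1\dot g_2-g_2\dot g_1$ is a constant multiple of $\gamma g_1g_2$. So $\dot\vartheta$ does not change sign, and
\[
\ell\leq\Big|\int_0^1\kappa\dot\vartheta\,dt\Big|+C\zeta(1)\leq\Big|\int_0^1\bv_\perp^T\dot\bx\,dt\Big|+C\zeta(1).
\]
Integration by parts bounds the last integral by $2L+L^2\zeta(1)$. By \eqref{eq:dyadic}, $\zeta(1)\leq C\log(2/\delta)$, which completes the proof.

\end{document}
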